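\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\MST}{\mathrm{MST}}

\begin{document}
\title{Cost-Driven Data Replication in Arbitrary Networks\\ with Next-Request Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers online data replication with arbitrary metric transfer costs and an arbitrary storage rate at each of $n$ servers. We show that one number per server, the time of its next request, suffices for a constant competitive ratio in every such network. We then determine the value of inexact predictions. Let $\lambda$ be the smallest transfer cost divided by the largest storage rate. For each tolerance $\varepsilon\ge 0$, we give a deterministic algorithm that is $O(\log(2+\varepsilon/\lambda))$-competitive if every predicted time is correct to within $\varepsilon$, and $O(\log n)$-competitive whatever the predictions are. In particular, $O(1)$ consistency and $O(\log n)$ robustness are achievable together. These bounds are optimal up to constant factors, even for randomized algorithms. Earlier learning-augmented results for the problem required all transfer costs and all storage rates to be equal.
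\end{abstract}

\section{Introduction}
A distributed storage service pays for keeping copies of a data object and for moving the object between servers. The data replication problem asks where and for how long to keep copies, so that requests arriving over time are served at minimum total cost. It goes back to Papadimitriou \textit{et al.}~\cite{PRR} and Veeravalli~\cite{Vee}. In its general form, the price of a transfer depends on its endpoints and the price of storage depends on the server.

Competitive analysis has concentrated on cases in which at least one of the two prices is uniform. For uniform transfer costs, Zuo \textit{et al.}~\cite{ZTLC} gave a deterministic algorithm of ratio at most $3$. If storage rates are also uniform, a randomized algorithm achieves $1+\sqrt2/2$~\cite{ZTLr}. Non-uniform transfer costs make the problem harder. On a line with uniform storage rates, the optimal deterministic ratio is $\Theta(\sqrt{\log n})$~\cite{CHM,KK}. For general networks with uniform storage rates, Bar-Yehuda \textit{et al.}~\cite{BKKR} gave an $O(\log\delta)$-competitive algorithm, where $\delta$ is the normalized diameter, and a matching lower bound. They also gave an offline constant-factor approximation for grids.

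Predictions were brought to the problem by Zuo, Tang and Lee~\cite{ZTL}, whose work is our starting point. In their model, each server forecasts one bit about the waiting time until its own next request. With both prices uniform, they obtained consistency $(5+\alpha)/3$ and robustness $1+1/\alpha$ for $\alpha\in(0,1]$. They also showed that deterministic consistency cannot be below $3/2$. Since ratio $2$ needs no predictions in that setting, the possible gain is a small constant factor.

We ask what per-server forecasts can achieve in a general network, where the ratio without them is unbounded. Related problems do not suggest a clear answer. Next-request times are very effective for paging~\cite{LV}, but they give no asymptotic improvement for weighted paging~\cite{JPS}. Learning-augmented network design~\cite{APT} uses a forecast of the entire request set. Here the algorithm sees at most $n$ future requests out of an arbitrarily long sequence, and a copy that it has deleted cannot be used later.

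Our algorithm builds on the offline Triangle algorithm for the line~\cite{CHM} and on the half-ball analysis of~\cite{BKKR}. After an expensive request, Triangle spreads the object over a whole neighborhood. That is too costly in a general metric. We instead spend a bounded budget on the most urgent nearby requests, as is done in network design with deadlines~\cite{AT}. The main step is to show that all the occasions on which this budget runs out can be paid for with no logarithmic loss. The weight-merging argument used for this step is in the spirit of Schul's work on the analyst's traveling salesman theorem~\cite{Sch}. A second step shows that next-request times identify every copy that must be stored.

The paper makes the following contributions.
\begin{enumerate}
\item With exact next-request times, we give a deterministic polynomial-time online algorithm whose cost is at most $150$ times the optimum, for every metric and all storage rates (Theorem~\ref{thm:cons}).
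\item Without predictions, we give a deterministic $O(\log n)$-competitive algorithm in the same generality (Theorem~\ref{thm:rob}). We know of no earlier logarithmic bound when both prices are non-uniform.
\item For a tolerance $\varepsilon$, we give one algorithm that is always $O(\log n)$-competitive, and is $O(\log(2+\varepsilon/\lambda))$-competitive when all errors are at most $\varepsilon$ (Theorem~\ref{thm:main}).
\item We prove a matching lower bound for randomized algorithms (Theorem~\ref{thm:lb}). Its proof also shows that the binary predictions of~\cite{ZTL} leave the ratio at $\Omega(\log n)$ in general networks.
\end{enumerate}

\section{Problem Definition}
There is a set $V$ of $n\ge2$ servers. Keeping a copy at $v$ costs $\mu(v)>0$ per time unit. At any time, a server $u$ with a copy may send one to a server $v$ instantaneously at cost $d(u,v)$, where $d$ is a metric. Deletion is free, but some copy must always exist. A strategy takes finitely many actions in any bounded period.

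Let $d_{\min}$ and $\Delta$ be the smallest and largest distances between distinct servers, and let $\mu_{\max}$ be the largest rate. Put $\lambda=d_{\min}/\mu_{\max}$, which agrees with the parameter $\lambda$ of~\cite{ZTL} in their setting. Let $B(v,a)=\{u\in V: d(u,v)\le a\}$.

A \emph{point} $p=(s_p,t_p)$ consists of a server and a time. The requests $x_0,x_1,\dots,x_m$ are points, and request $x$ needs a copy at $s_x$ at time $t_x$. The dummy request $x_0=(s_1,0)$ marks the single initial copy. The other requests are ordered by time, with ties broken by server index. Applied to requests, the words ``before'', ``after'' and ``between'' refer strictly to this order. Costs are counted up to the last request, and $\OPT$ is the optimal offline cost.

Initially, every server predicts the time of its first non-dummy request. After each request, the server concerned predicts the time of its next one. The value $\infty$ stands for no further request. The predictions are \emph{$\varepsilon$-accurate} if each is within $\varepsilon$ of the true time, where $\infty$ is within $\varepsilon$ only of itself. They are \emph{exact} if they are $0$-accurate. A request $q$ is \emph{upcoming at $x$} if it is the first request at $s_q$ after $x$. Exact predictions thus reveal the upcoming requests.

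An algorithm is $c$-competitive if its cost is at most $c\cdot\OPT$ plus a constant independent of the requests and predictions. Its \emph{consistency} is its ratio under exact predictions. Its \emph{robustness} is its ratio under arbitrary predictions.

\section{Algorithm Design}
We design one algorithm for exact predictions and one that uses no predictions. They are combined in Section~\ref{sec:mis}.

\subsection{Distances in Space and Time}
For points $p,q$ and a time $t$, define
\begin{align*}
D(p,q)&=\min_{w\in V}\big\{d(s_p,w)+\mu(w)\,|t_q-t_p|+d(w,s_q)\big\},\\
h(q,t)&=\min_{w\in V}\big\{d(s_q,w)+\mu(w)\,|t_q-t|\big\},\\
b(p,q)&=\max\big\{d(s_p,s_q),\ h(q,t_p)\big\}.
\end{align*}
If $t_p\le t_q$, a copy at $p$ can be carried to $q$ at cost $D(p,q)$: send it to the minimizing server $w$, keep it there until $t_q$, and send it to $s_q$. The quantity $h(q,t)$ measures the cost of waiting for $q$ from time $t$. It is nondecreasing in $|t_q-t|$. The following facts are checked in the appendix.

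\begin{Proposition}\label{p:metric}
$D$ is a metric, and $b(p,q)\le D(p,q)\le d(s_p,s_q)+2h(q,t_p)\le 3b(p,q)$.
\end{Proposition}

\subsection{Replication with Exact Predictions}
Algorithm~\ref{alg:pred} records a set $A$ of \emph{anchors}, which are points at which it has had a copy. Every request becomes an anchor when it is processed. The \emph{radius} $r_x$ of a request $x$ is one twentieth of its distance from the earlier anchors, so
\begin{equation}\label{eq:far}
D(p,x)\ge 20r_x\qquad\text{for every anchor $p$ created by a request before $x$.}
\end{equation}

After serving $x$, the algorithm selects a set $Y_x$ consisting of $x$ and some nearby upcoming requests, and sends the object to their servers. It then \emph{reserves} copies for some upcoming requests. We write $\MST(Y)$ for the cost under $d$ of a minimum spanning tree on the servers of $Y$.

\begin{algorithm}[ht]
\caption{Processing a request $x$ with exact predictions (initially $A=\emptyset$)}\label{alg:pred}
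\begin{algorithmic}[1]
\State serve $x$ with the copy reserved for it (the initial copy if $x=x_0$)
\State $r_x\gets\frac1{20}\min_{p\in A}D(p,x)$, or $r_x\gets0$ if $x=x_0$
\State $Y_x\gets\{x\}$
\For{each upcoming $q$ with $D(x,q)\le r_x$, in nondecreasing order of $h(q,t_x)$}
  \If{$d(s_y,s_q)>h(q,t_x)$ for all $y\in Y_x$}\label{l:sep}
    \State add $q$ to $Y_x$
  \EndIf
  \If{$\MST(Y_x)>20r_x$}
    \State declare $x$ \emph{heavy} and exit the loop
  \EndIf
\EndFor
\State send the object from $s_x$ along a minimum spanning tree of the servers of $Y_x$
\State $A_x\gets\{(s_y,t_x):y\in Y_x\}$; \ $A\gets A\cup A_x$
\For{each upcoming $q$ that has no reserved copy}
  \State choose $p\in A_x$ minimizing $b(p,q)$
  \If{every upcoming $u$ before $q$ has $d(s_u,s_q)>b(p,q)$}\label{l:res}
    \State reserve a copy for $q$ and start carrying it from $p$ to $q$, at total cost $D(p,q)$
  \EndIf
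\EndFor
\State delete all unreserved copies, but keep the one at $s_x$ if no request is upcoming
\end{algorithmic}
\end{algorithm}

A request that is not declared heavy is \emph{light}. The request immediately after $x$ satisfies the condition of line~\ref{l:res} vacuously, so it has a reserved copy once $x$ has been processed. Hence all requests are served and a copy always exists. We charge reserved copies separately even when they share a server, which only overestimates the cost.

\subsection{Replication without Predictions}\label{sec:lease}
For the second algorithm, and throughout Sections~\ref{sec:rob} and~\ref{sec:mis}, we round all rates up to powers of two. This changes every cost by a factor of at most $2$.

Fix a total order $\prec$ on the servers in which lower rates come first. Let $c(v,a)$ be the first server of $B(v,a)$ in this order. The servers $c(v,a)$, $a>0$, are the \emph{leaders} of $v$. They form a least-element list in the sense of Cohen~\cite{Coh}. We use the following order, constructed in the appendix.

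\begin{Proposition}\label{p:order}
The order can be chosen in polynomial time so that each server has at most $\log_2(n(n+1))$ leaders of any one rate.
\end{Proposition}

A \emph{scale} is a number $\sigma=2^i$ with $i\in\mathbb Z$. The \emph{lease rule} for a request $x$ at scale $\sigma$ is as follows. If some earlier $\sigma$-opener $y$ has $D(y,x)\le\sigma$, do nothing. Otherwise $x$ becomes a \emph{$\sigma$-opener}, and it sends a copy to $c=c(s_x,2\sigma)$ to be kept for $2\sigma/\mu(c)$ time units. This copy is its \emph{lease} and costs at most $4\sigma$. Let $N_\sigma$ be the total number of $\sigma$-openers.

A scale $\sigma$ is \emph{active} for $v$ if $c(v,\sigma/16)\ne c(v,8\sigma)$. All active scales lie in $[d_{\min}/8,16\Delta)$. Algorithm~\ref{alg:free} applies the lease rule at active scales only.

\begin{algorithm}[ht]
\caption{Processing a request $x$ without predictions}\label{alg:free}
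\begin{algorithmic}[1]
\State serve $x$ from the nearest copy
\State if $x=x_0$, place a permanent copy at the first server in the order $\prec$
\State apply the lease rule to $x$ at every scale that is active for $s_x$
\State keep only the permanent copy and the unexpired leases
\end{algorithmic}
\end{algorithm}

\section{Preliminaries for Analysis}
\subsection{Allocation of Online Cost}
Algorithm~\ref{alg:pred} reserves a copy for a request before the radius of that request is known. We first show that the reservation nevertheless costs only a constant times the radius.

\begin{Proposition}\label{p:cost1}
With exact predictions, Algorithm~\ref{alg:pred} costs at most $96\sum_x r_x$.
\end{Proposition}
\begin{proof}
Adding a request to $Y_x$ raises $\MST(Y_x)$ by at most $r_x$, because it can be attached to $x$. So the spanning tree of $Y_x$ costs at most $21r_x$. It remains to show that the copy reserved for a request $q$ costs at most $75r_q$.

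Suppose that the reservation is made at request $x$ from the anchor $p_0\in A_x$, and let $a=b(p_0,q)$. Its cost is $D(p_0,q)\le3a$, so it suffices to prove $a\le25r_q$. First,
\begin{equation}\label{eq:between}
d(s_z,s_q)>a\qquad\text{for every request $z$ between $x$ and $q$.}
\end{equation}
Indeed, the first request at $s_z$ after $x$ is upcoming at $x$ and comes before $q$, so line~\ref{l:res} applies to it.

Next, we claim that $b(p,q)\ge a$ for every $p\in A_z$ such that $z$ equals $x$ or comes before it. We use backward induction on $z$. For $z=x$, the claim follows from the choice of $p_0$. For an earlier $z$, there is a request $u$ between $z$ and $q$ with $d(s_u,s_q)\le b(p,q)$. To see this, if $q$ is not upcoming at $z$, take a request at $s_q$ between them. Otherwise $q$ failed the test of line~\ref{l:res} at $z$, and this failure supplies $u$. Since $t_p\le t_u\le t_q$, we have $b(u,q)\le b(p,q)$. If $u$ comes after $x$, then $b(u,q)>a$ by~\eqref{eq:between}. If not, the induction hypothesis for $u\in A_u$ gives $b(u,q)\ge a$. This proves the claim.

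Now let $p\in A_z$ be the anchor defining $r_q$, so that $D(p,q)=20r_q$. If $z$ does not come after $x$, the claim gives $a\le20r_q$. Otherwise $z$ is between $x$ and $q$. Since $D(z,p)\le r_z$, inequalities~\eqref{eq:far} and~\eqref{eq:between} give
\[
20r_z\le D(z,p_0)\le r_z+20r_q+3a
\qquad\text{and}\qquad
a<D(z,q)\le r_z+20r_q .
\]
Thus $19a<(20r_q+3a)+380r_q$, that is, $a<25r_q$.
\end{proof}

We turn to the cost of Algorithm~\ref{alg:free}.

\begin{Proposition}\label{p:alive}
If $y$ is a $\sigma$-opener and $x$ is a later request with $D(y,x)\le2\sigma$, then this lease of $y$ is present at time $t_x$, within distance $2\sigma+D(y,x)$ of $s_x$.
\end{Proposition}
\begin{proof}
The server $w$ attaining $D(y,x)$ lies in $B(s_y,2\sigma)$. So the lease server $c$ satisfies $\mu(c)(t_x-t_y)\le\mu(w)(t_x-t_y)\le2\sigma$. The distance bound is the triangle inequality.
\end{proof}

\begin{Proposition}\label{p:cost2}
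Algorithm~\ref{alg:free} costs at most $\Delta+\OPT+10\sum_\sigma\sigma N_\sigma$.
\end{Proposition}
\begin{proof}
The permanent copy has the lowest rate, so it costs at most $\Delta+\OPT$. The leases cost at most $4\sum_\sigma\sigma N_\sigma$. Consider a request $x\ne x_0$ at server $v$. Let $\sigma$ be the largest scale at which $x$ becomes an opener, or $0$ if there is none. We show that $x$ finds a copy within distance $6\sigma$.

Let $\sigma'$ be the smallest scale above $\sigma$ that is active for $v$, or $\infty$ if there is none. If $\sigma'$ is finite, an earlier $\sigma'$-opener $y$ has $D(y,x)\le\sigma'$. Its lease is present within distance $3\sigma'$ of $v$, which settles the case $\sigma'=2\sigma$.

In all other cases there are scales strictly between $\sigma$ and $\sigma'$, and they are all inactive. As $c(v,a)$ is monotone in $a$, it equals a single server $c$ for all positive $a$ with $\sigma/8\le a\le4\sigma'$. In particular, $d(v,c)\le\sigma/8$. If $\sigma'=\infty$, then $c$ holds the permanent copy. Otherwise
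\[
B(v,\sigma')\subseteq B(s_y,2\sigma')\subseteq B(v,3\sigma'),
\]
so the lease of $y$ is at $c$.
\end{proof}

\subsection{Characteristics of an Optimal Strategy}
The arguments below apply to any feasible offline strategy. We fix one and write $\OPT$ for its cost. Tracing each request back to the initial copy gives a finite directed tree $T$, rooted at $x_0$, whose nodes are points and include all requests. A \emph{transfer edge} from $(u,t)$ to $(v,t)$ costs $d(u,v)$. A \emph{storage edge} from $(w,t)$ to $(w,t')$, with $t<t'$, costs $\mu(w)(t'-t)$. The total cost of $T$ is at most $\OPT$, and each edge costs at least the $D$-distance between its ends.

Let $H$ be a set of points that contains a request $x$ but not $x_0$. The \emph{tail} of $x$ for $H$ is the part of the tree path from $x_0$ to $x$ that starts at its last node outside $H$. Every edge of the tail has its head in $H$, which gives the following.

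\begin{Proposition}\label{p:tails}
Tails for pairwise disjoint sets are edge-disjoint.
\end{Proposition}

For example, the closed $D$-balls of radius $\sigma/2$ around the $\sigma$-openers are disjoint. At most one of them contains $x_0$, and each of the others has a tail of cost greater than $\sigma/2$. Therefore
\begin{equation}\label{eq:scale}
\sigma N_\sigma\le2\,\OPT+\sigma .
\end{equation}

\section{Robustness Analysis}\label{sec:rob}
Summing~\eqref{eq:scale} over the active scales already gives the ratio $O(\log(2\Delta/d_{\min}))$, which extends the bound of~\cite{BKKR} to arbitrary rates. A finer charging argument removes the dependence on the diameter.

\begin{Theorem}\label{thm:rob}
Algorithm~\ref{alg:free} costs $O(\log n)\cdot\OPT+O(\Delta)$.
\end{Theorem}
\begin{proof}
At each scale $\sigma$, let the edges of $T$ make the following payments, and no others.
\begin{itemize}
\item A transfer edge of cost $e\ge\sigma/(64n)$ pays $\min\{e,\sigma\}$.
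\item A storage edge of duration $\tau$ at $w$ pays $\mu(c(w,\sigma/32))\,\tau$ if $c(w,\sigma/32)\ne c(w,9\sigma)$.
\end{itemize}

Over all scales, a transfer edge pays at most $2e$ for $\sigma\le e$, and it pays $e$ at each of the $O(\log n)$ scales in $(e,64ne]$. For a storage edge at $w$, fix a leader $c$ of $w$. If the edge pays at a scale $\sigma$ with $c(w,\sigma/32)=c$, then the radius $a$ at which $c$ stops being the leader satisfies $\sigma/32<a\le9\sigma$. This allows at most $9$ scales. The rates of the leaders of $w$ are powers of two not exceeding $\mu(w)$, so by Proposition~\ref{p:order} they sum to $O(\mu(w)\log n)$. All payments together are therefore $O(\log n)\cdot\OPT$.

Let $x$ be a $\sigma$-opener at server $v$ with $D(x_0,x)>\sigma/2$. We show that its tail for the closed ball of radius $\sigma/2$ pays at least $\sigma/64$ at scale $\sigma$.

\medskip\noindent\textbf{Case A: The tail visits a server outside $B(v,\sigma/32)$.}
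Its transfers contain a simple path from that server to $v$. This path has fewer than $n$ edges and costs more than $\sigma/32$. The edges cheaper than $\sigma/(64n)$ account for less than $\sigma/64$ of its cost, so the remaining edges pay at least $\sigma/64$.

\medskip\noindent\textbf{Case B: All servers of the tail lie in $B(v,\sigma/32)$.}
Let $c=c(v,\sigma/16)$. Since $\sigma$ is active for $v$, every server $w$ of the tail satisfies
\[
c(w,9\sigma)\preceq c(v,8\sigma)\prec c\preceq c(w,\sigma/32).
\]
Thus every storage edge of the tail pays at a rate of at least $\mu(c)$. If $p$ is the first node of the tail, then
\[
\sigma/2<D(p,x)\le d(s_p,c)+\mu(c)(t_x-t_p)+d(c,v)\le 5\sigma/32+\mu(c)(t_x-t_p).
\]
So the tail pays more than $11\sigma/32$.

\medskip
The tails at one scale are edge-disjoint. At most one opener per scale has $D(x_0,x)\le\sigma/2$, and the active scales sum to $O(\Delta)$. Hence $\sum_\sigma\sigma N_\sigma=O(\log n)\cdot\OPT+O(\Delta)$, and Proposition~\ref{p:cost2} completes the proof.
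\end{proof}

\section{Consistency Analysis}\label{sec:cons}
In this section the predictions are exact. By Proposition~\ref{p:cost1}, it suffices to bound the sum of the radii in Algorithm~\ref{alg:pred}. We treat light and heavy requests separately.

\subsection{Light Requests}
A light request examines all upcoming requests within its radius. This is enough for a half-ball argument of the kind used in~\cite{CHM,BKKR}.

\begin{Lemma}\label{l:light}
$\sum_{x\ \mathrm{light}}r_x\le\frac{21}{20}\OPT$.
\end{Lemma}
\begin{proof}
Let $H_x=\{p: t_p\le t_x,\ D(p,x)<\frac{20}{21}r_x\}$. We show that these sets are disjoint for light requests. Suppose that $x$ is light, $z$ comes after $x$, and $p\in H_x\cap H_z$. Then $D(x,z)<\frac{20}{21}(r_x+r_z)$, while $r_z\le D(x,z)/20$ by~\eqref{eq:far}. Together these give $D(x,z)<r_x$. Since $t_p\le t_x\le t_z$, we also have
\[
h:=h(z,t_x)\le h(z,t_p)\le D(p,z)<r_z .
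\]

If $z$ is not upcoming at $x$, there is a request $u$ at $s_z$ between $x$ and $z$. It is an anchor with $D(u,z)\le2h$. If $z$ is upcoming at $x$, then it is examined in the first loop, because $x$ is light and $D(x,z)<r_x$. Whether or not $z$ is added, some $y\in Y_x$ then has $d(s_y,s_z)\le h$, and the anchor $(s_y,t_x)$ is within $3h$ of $z$. Both cases contradict~\eqref{eq:far}, since $3h<3r_z$.

If $r_x>0$, then $x_0\notin H_x$ by~\eqref{eq:far}. The tail of $x$ for $H_x$ starts at a node outside $H_x$ whose time is at most $t_x$. It therefore costs at least $\frac{20}{21}r_x$, and Proposition~\ref{p:tails} gives the bound.
\end{proof}

\subsection{Heavy Requests}
A heavy request $x$ certifies that $T$ has large cost near $x$. However, neighborhoods of heavy requests can be nested to any depth, so these costs cannot simply be added. The next lemma limits how a later neighborhood can meet $Y_x$.

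\begin{Lemma}\label{l:one}
If $z$ comes after $x$, then at most one $y\in Y_x$ satisfies $D(y,z)\le3r_z$.
\end{Lemma}
\begin{proof}
Suppose that $y$ and $y'$ both do, with $y'$ added later. By line~\ref{l:sep},
\[
h(y',t_x)<d(s_y,s_{y'})\le D(y,y')\le6r_z .
\]
The anchor $(s_{y'},t_x)$ is then within $2h(y',t_x)+3r_z<15r_z$ of $z$, contradicting~\eqref{eq:far}.
\end{proof}

\begin{Lemma}\label{l:heavy}
$\sum_{x\ \mathrm{heavy}}r_x\le\frac12\OPT$.
\end{Lemma}
\begin{proof}
Regard each edge of $T$ as a segment whose length is its cost, and let $\Gamma$ be the union of these segments. To measure distances on $\Gamma$, add an auxiliary segment of length $D(p,q)$ between every two nodes $p,q$ and take shortest paths. The resulting metric agrees with $D$ on the nodes, and we also call it $D$. The auxiliary segments are not part of $\Gamma$. The set $\Gamma$ is connected and contains every request.

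We maintain a cover of $\Gamma$ by weighted \emph{pieces}, in which the diameter of each piece $P$ is at most its weight $W(P)$. Initially, the pieces are short closed subsegments of the edges, weighted by their lengths, with total weight at most $\OPT$. We take them shorter than half the least distance between distinct request points, and shorter than $r_x/4$ for every heavy $x$. This is possible because heavy requests have positive radii.

Process the heavy requests \emph{from last to first}. For a heavy $x$, let $\mathcal P$ be the set of current pieces that meet the closed ball of radius $5r_x/4$ around $x$. Replace these pieces by their union $P_x$, and set $W(P_x)=3r_x$. We prove the following by induction along this process.
\begin{enumerate}
\item[(i)] $P_x$ lies in the closed ball of radius $3r_x/2$ around $x$, so its diameter is at most its weight.
\item[(ii)] $\sum_{P\in\mathcal P}W(P)\ge5r_x$.
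\end{enumerate}
By (ii), the step for $x$ lowers the total weight by at least $2r_x$. The total weight stays nonnegative, so the lemma follows.

\medskip\noindent\textbf{Proof of (i).}
It suffices to show that every piece in $\mathcal P$ has weight at most $r_x/4$. This holds for the initial pieces. Any other piece in $\mathcal P$ is $P_z$ for a request $z$ after $x$. By~\eqref{eq:far} and by (i) for $z$,
\[
20r_z\le D(x,z)\le\tfrac54r_x+\tfrac32r_z .
\]
Hence $3r_z\le\frac{15}{74}r_x<r_x/4$.

\medskip\noindent\textbf{Proof of (ii).}
Every piece $P\in\mathcal P$ has the following property:
\begin{equation}\label{eq:star}
\text{at most one member of $Y_x$ is within distance $W(P)/2$ of $P$.}
\end{equation}
For an initial piece, two such members would be within $2W(P)$ of each other, which the choice of lengths excludes. For $P=P_z$, such members are within $3r_z$ of $z$, and Lemma~\ref{l:one} applies.

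For $\gamma>0$, join two members of $Y_x$ when their $D$-distance is at most $\gamma$, and let $k(\gamma)$ be the number of connected components. By Kruskal's algorithm, $\int_0^\infty(k(\gamma)-1)\,d\gamma$ is the cost of a minimum spanning tree of $Y_x$ under $D$. Since $D$ dominates $d$ and $x$ is heavy, this integral exceeds $20r_x$.

Fix $\gamma$ with $k(\gamma)\ge2$. Then $\gamma<r_x$, because all of $Y_x$ is within $r_x$ of $x\in Y_x$. For each component $Z$, the function $D(\cdot,Z)$ is zero on $Z$ and greater than $\gamma$ on $Y_x\setminus Z$. As $\Gamma$ is connected, some $p_Z\in\Gamma$ has $D(p_Z,Z)=\gamma/4$. This point is at distance exactly $\gamma/4$ from $Y_x$. It is within $5r_x/4$ of $x$, so it belongs to a piece in $\mathcal P$.

For distinct components $Z$ and $Z'$, we have $D(p_Z,p_{Z'})>\gamma/2$. A piece containing both points would have weight greater than $\gamma/2$, and two members of $Y_x$ would be within $\gamma/4$ of it. This contradicts~\eqref{eq:star}. So at least $k(\gamma)$ pieces in $\mathcal P$ contain a point at distance exactly $\gamma/4$ from $Y_x$.

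On a fixed piece $P$, the distance to $Y_x$ varies by at most $W(P)$. Thus the values of $\gamma$ for which $P$ is counted lie in an interval of length $4W(P)$. Integrating over $\gamma$ gives
\[
20r_x<\int_{\{\gamma:\,k(\gamma)\ge2\}}k(\gamma)\,d\gamma\le4\sum_{P\in\mathcal P}W(P),
\]
which proves (ii).
\end{proof}

\begin{Theorem}\label{thm:cons}
For every metric and all storage rates, Algorithm~\ref{alg:pred} with exact predictions costs at most $150\cdot\OPT$.
\end{Theorem}
\begin{proof}
By Proposition~\ref{p:cost1} and Lemmas~\ref{l:light} and~\ref{l:heavy}, the cost is at most $96\big(\frac{21}{20}+\frac12\big)\OPT=148.8\cdot\OPT$.
\end{proof}

\section{Impact of Mispredictions}\label{sec:mis}
We now allow errors. The tolerance $\varepsilon$ is a parameter of the algorithm. The idea is to run Algorithm~\ref{alg:pred} on \emph{virtual} requests whose times we choose ourselves, and to bridge the remaining short gaps with leases.

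\begin{Lemma}\label{l:tol}
For every $\varepsilon\ge0$, there is a deterministic online algorithm that is feasible under arbitrary predictions and is $O(\log(2+\varepsilon/\lambda))$-competitive under $\varepsilon$-accurate predictions.
\end{Lemma}
\begin{proof}
We may assume $\varepsilon\ge\lambda$, by increasing $\varepsilon$ if necessary.

\medskip\noindent\textbf{The algorithm.}
Let $f(\tau)=\varepsilon\lfloor\tau/\varepsilon\rfloor-\varepsilon$ and $f(\infty)=\infty$. The first virtual request at a server is scheduled at time $\max\{0,f(\tau)\}$, where $\tau$ is its initial prediction. When a virtual request occurs at time $g$, the next one at that server is scheduled at $\max\{g+\varepsilon,f(\tau)\}$, where $\tau$ is the prediction currently in force there. Apart from $x_0$, real requests are processed after virtual requests of the same time.

Scheduled times are never revised. We can therefore run Algorithm~\ref{alg:pred} on $x_0$ and the virtual requests, with exact predictions. Let $\sigma_{\min}$ be the largest scale below $d_{\min}/3$, and let $\sigma_{\max}$ be the smallest scale that is at least $\varepsilon\mu_{\max}$. Serve each real request from the nearest copy. After serving any request, real or virtual, apply the lease rule at every scale in $[\sigma_{\min},\sigma_{\max}]$. There are $O(\log(2+\varepsilon/\lambda))$ such scales. Keep only the leases and the copies of Algorithm~\ref{alg:pred}. The latter ensure that a copy always exists.

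\medskip\noindent\textbf{The virtual requests.}
Assume from now on that the predictions are $\varepsilon$-accurate. If $\tau$ predicts a real request at time $t$, then $t-3\varepsilon<f(\tau)\le t$. A virtual request scheduled using $\tau$ thus lies in $(t-3\varepsilon,t+\varepsilon]$. So every virtual request is within time $3\varepsilon$ of a real request at the same server.

Conversely, consider a non-dummy real request $(v,t)$. The first virtual request at $v$ is no later than $t$. Let $g$ be the time of the last one that is no later than $t$. The prediction $\tau$ in force at that moment has $f(\tau)\le t$, whereas $\max\{g+\varepsilon,f(\tau)\}>t$. Hence $t-g<\varepsilon$.

\medskip\noindent\textbf{The offline cost.}
Let $\OPT'$ be the optimal cost for the real and virtual requests together. We claim that
\[
\OPT'\le9\,\OPT+3\varepsilon\mu_{\max}.
\]
Use the offline strategy for the real requests, and run it a second time with a delay of $3\varepsilon$. At every multiple $g$ of $\varepsilon$ that has a virtual request, start from the copies of the delayed run and instantly repeat, in order, all transfers of the original strategy from the period $[g-3\varepsilon,g+3\varepsilon]$. This puts a copy at every server with a real request in that period, so it serves all virtual requests at time $g$. Then discard the extra copies. Each transfer is repeated in this way at most $7$ times, which proves the claim.

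\medskip\noindent\textbf{The online cost.}
By Theorem~\ref{thm:cons}, Algorithm~\ref{alg:pred} costs at most $150\,\OPT'$, plus at most $\varepsilon\mu_{\max}$ for storage after the last virtual request.

Consider a real request $x\ne x_0$. It is within $D$-distance $\sigma_{\max}$ of an earlier virtual request, and hence within $2\sigma_{\max}$ of an earlier $\sigma_{\max}$-opener. By Proposition~\ref{p:alive}, it finds a copy within $4\sigma_{\max}$. If the largest scale at which $x$ becomes an opener is $\sigma<\sigma_{\max}$, the same proposition at scale $2\sigma$ gives a copy within $6\sigma$. If $x$ is an opener at no scale, it finds a copy within $3\sigma_{\min}<d_{\min}$, which must be local. So leases and service together cost at most $10\sum_\sigma\sigma N_\sigma$. By~\eqref{eq:scale} for the combined sequence, this is $O(\log(2+\varepsilon/\lambda))\cdot\OPT'+O(\varepsilon\mu_{\max})$.
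\end{proof}

\begin{Theorem}\label{thm:main}
For every network and every $\varepsilon\ge0$, there is a deterministic online algorithm that is $O(\log n)$-competitive under arbitrary predictions and
\[
O\big(\min\{\log n,\ \log(2+\varepsilon/\lambda)\}\big)\text{-competitive}
\]
under $\varepsilon$-accurate predictions. The constants in these ratios are absolute. In particular, for $\varepsilon\le\lambda$ the algorithm is $O(1)$-consistent and $O(\log n)$-robust.
\end{Theorem}
\begin{proof}
Simulate Algorithm~\ref{alg:free} and the algorithm of Lemma~\ref{l:tol}, and combine them by the standard doubling method (see~\cite{FRR}). In phase $k=0,1,\dots$, follow the first algorithm until its total simulated cost is about to exceed $2^k$, and then do the same with the second. An algorithm whose cost already exceeds $2^k$ is skipped.

To stop following an algorithm, send a copy to $s_1$. By the triangle inequality, this costs no more than that algorithm has spent on transfers. To start following an algorithm, repeat its past transfers from $s_1$ and delete the copies that it no longer holds. Each turn in phase $k$, including its start and stop, costs at most $2\cdot2^k$.

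If $C$ is the smaller of the two final costs, the process never passes the first phase with $2^k\ge C$. The total cost is thus at most $16C+8$. Now apply Theorem~\ref{thm:rob} and Lemma~\ref{l:tol}.
\end{proof}

\section{Lower Bound}
We use the diamond graphs of Imase and Waxman~\cite{IW}. Online Steiner tree bounds were already transferred to replication in~\cite{BKKR}. The additional task here is to supply accurate predictions that reveal nothing useful.

\begin{Theorem}\label{thm:lb}
For every $n\ge2$ and $\varepsilon\ge0$, there is an $n$-server network with unit rates and $\lambda=1$ in which every randomized online algorithm has ratio $\Omega(\min\{\log n,\log(2+\varepsilon)\})$ against an oblivious adversary, even under $\varepsilon$-accurate predictions.
\end{Theorem}
\begin{proof}
The statement is trivial if $\min\{n,\varepsilon\}$ is bounded by a constant. Otherwise, take the largest $k$ with $4^{k+1}\le\min\{n,\varepsilon\}$, and put $L=2^k$.

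Let $G_0$ be a single edge with $s_1$ as one end. Obtain $G_j$ from $G_{j-1}$ by replacing each edge with two parallel paths of two edges. The new vertices have \emph{level} $j$. The network is $G_k$, which has $4^k$ unit edges and at most $4^k$ vertices. We reach $n$ servers by attaching unit-length leaves to $s_1$, and these leaves are never requested.

A \emph{random path} is obtained from the edge of $G_0$ by choosing, at each level and independently for each current edge, one of its two replacements uniformly. It has length $L$ and contains $2^{j-1}$ vertices of level $j$.

The input consists of many \emph{epochs}. Each epoch has $L+1$ windows of duration $2L$, and the requests of a window occur at fixed distinct times in its last $1/n$ time units. Each of the first $L$ windows requests the internal vertices of a fresh random path, level by level. The last window requests every vertex of $G_k$ in a fixed order.

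Each server always predicts the time of its next request in a last window, or $\infty$ if there is none. An epoch lasts $2L(L+1)\le\varepsilon$ time units, so these predictions are $\varepsilon$-accurate. They carry no information about the random paths.

An offline strategy can keep one copy at $s_1$ and spread the object just before the requests of each window. This costs $O(L^2)$ per epoch. We show that any deterministic online algorithm pays $\Omega(kL)$ in expectation in each random window, conditioned on the past. Yao's principle then gives the theorem, since the number of epochs can be made large enough to absorb any additive constant.

If the algorithm holds more than $k$ copies from the start of the window until its first request, it pays at least $kL$ for storage. Otherwise, fix a moment in that period at which it has at most $k$ copies. Route its later transfers in the window along fixed shortest paths, and call the edges on these routes \emph{used}.

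Let $E_j$ be the set of edges of $G_k$ that descend from the chosen path in $G_j$. The open balls of radius $2^{k-j}$ around the requested vertices of level $j$ are disjoint, and their edges belong to $E_j$. At most $k$ of these balls contained a copy at the fixed moment. So by the time level $j$ has been served, at least $(2^{j-1}-k)2^{k-j}$ edges of $E_j$ are used. This number is at least $L/4$ when $2^{j-1}\ge2k$.

For $j<k$, each of these edges falls outside $E_{j+1}$ with probability $1/2$, because the choices at level $j+1$ are still hidden. The sets $E_j\setminus E_{j+1}$ are disjoint. Therefore the expected number of used edges is at least $(k-O(\log k))L/8$, and it is a lower bound on the expected transfer cost.
\end{proof}

Taking $\varepsilon=n$ shows that robustness $O(\log n)$ is optimal. In the same instance, every inter-request time at a server exceeds the diameter of the network. A correct binary prediction with threshold $\lambda$, or with any threshold up to the diameter, therefore always gives the same answer. Such predictions cannot give consistency $o(\log n)$ in general networks.

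\section{Concluding Remarks}
For a given tolerance $\varepsilon$, the optimal competitive ratio of data replication over all $n$-server networks is
\[
\Theta\big(\min\{\log n,\ \log(2+\varepsilon/\lambda)\}\big),
\]
with or without randomization, and it can be attained together with optimal robustness.

The analysis also has an offline consequence for arbitrary storage rates. If the whole sequence is known, each request $x$ can be served directly from its nearest anchor at cost $20r_x$. With the spanning trees, the total is at most $41\sum_x r_x\le64\cdot\OPT$, and the strategy is computed in polynomial time.

Our constants are large, and the algorithms of~\cite{ZTL,ZTLC} have much better guarantees when transfer costs are uniform. We leave open the best constant in Theorem~\ref{thm:cons}. We also leave open whether a bound like that of Theorem~\ref{thm:main} holds when the tolerance is not given, or when only the total prediction error is bounded.

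\begin{thebibliography}{99}
\bibitem{APT} Y. Azar, D. Panigrahi, and N. Touitou. Online graph algorithms with predictions. SODA 2022. arXiv:2112.11831.
\bibitem{AT} Y. Azar and N. Touitou. Beyond tree embeddings: a deterministic framework for network design with deadlines or delay. FOCS 2020.
\bibitem{BKKR} R. Bar-Yehuda, E. Kantor, S. Kutten, and D. Rawitz. Growing half-balls: minimizing storage and communication costs in CDNs. ICALP 2012.
\bibitem{CHM} M. Charikar, D. Halperin, and R. Motwani. The dynamic servers problem. SODA 1998.
\bibitem{Coh} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem{FRR} A. Fiat, Y. Rabani, and Y. Ravid. Competitive $k$-server algorithms. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{IW} M. Imase and B. Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.}, 1991.
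\bibitem{JPS} Z. Jiang, D. Panigrahi, and K. Sun. Online algorithms for weighted paging with predictions. ICALP 2020.
\bibitem{KK} E. Kantor and S. Kutten. Optimal competitiveness for symmetric rectilinear Steiner arborescence and related problems. arXiv:1307.3080.
\bibitem{LV} T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.
\bibitem{PRR} C. Papadimitriou, S. Ramanathan, and P. V. Rangan. Optimal information delivery. ISAAC 1995.
\bibitem{Sch} R. Schul. Subsets of rectifiable curves in Hilbert space: the analyst's TSP. \emph{J. Anal. Math.}, 2007.
\bibitem{Vee} B. Veeravalli. Network caching strategies for a shared data distribution for a predefined service demand sequence. \emph{IEEE Trans. Knowl. Data Eng.}, 2003.
\bibitem{ZTL} T. Zuo, X. Tang, and B. S. Lee. Cost-driven data replication with predictions. arXiv:2404.16489, 2024.
\bibitem{ZTLr} T. Zuo, X. Tang, and B. S. Lee. A randomized caching algorithm for distributed data access. INFOCOM 2024.
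\bibitem{ZTLC} T. Zuo, X. Tang, B. S. Lee, and J. Cai. On competitiveness of dynamic replication for distributed data access. arXiv:2510.24098, 2025.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{p:metric}}
\begin{proof}
$D$ is symmetric, and it vanishes exactly on equal points. Let $w$ attain $D(p,q)$ and let $w'$ attain $D(q,u)$. By symmetry, assume $\mu(w)\le\mu(w')$. Using $w$ in the definition of $D(p,u)$, together with
\[
d(w,s_u)\le d(w,s_q)+d(s_q,w')+d(w',s_u),
\]
gives $D(p,u)\le D(p,q)+D(q,u)$.

Each expression in the minimum defining $D(p,q)$ is at least $d(s_p,s_q)$ and at least $h(q,t_p)$. So $D(p,q)\ge b(p,q)$. For the upper bound, take the server $w$ attaining $h(q,t_p)$ and use $d(s_p,w)\le d(s_p,s_q)+d(s_q,w)$.
\end{proof}

\section{Proof of Proposition~\ref{p:order}}
\begin{proof}
We order each class $U$ of equal-rate servers separately, placing its members one at a time from the front. For each $v\in V$, list $U$ by distance from $v$, breaking ties arbitrarily. Let $k_v$ be the number of entries in this list that precede all members placed so far. Let $e_v$ be the number of placements that have decreased $k_v$. Initially $k_v=|U|$ and $e_v=0$, so
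\[
\Psi=\sum_{v\in V}2^{e_v}(k_v+1)\le n(n+1).
\]

Suppose that $N$ members remain. Placing the $j$th entry of the list of $v$, with $j\le k_v$, changes the term of $v$ to $2^{e_v}\cdot2j$. Any other placement leaves the term unchanged. Its average over the $N$ choices is
\[
\frac{2^{e_v}}{N}\Big(\sum_{j=1}^{k_v}2j+(N-k_v)(k_v+1)\Big)=2^{e_v}(k_v+1).
\]
So some choice does not increase $\Psi$, and we make such a choice at every step. In the end, $2^{e_v}\le n(n+1)$ for all $v$. A leader of $v$ is strictly closer to $v$ than every server before it in the order. Hence each leader of $v$ in $U$ is counted by $e_v$.
\end{proof}

\end{document}
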